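# Rule-by-rule validation for data labeling: flowers, spherical codes and the threshold √5

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rule-based data labeling validates rules one at a time and then applies them together. However, accurate rules may have an inaccurate union. This paper determines the size of this gap in the worst case over datasets, for rules that assign a common label and may be inspected on a larger region than they label. For every rule family, we show that the gap lies between $\kappa$ and $2\kappa$, where $\kappa$ is a combinatorial parameter called the *flower number*. Our main theorem identifies $\kappa$ exactly for similarity rules given by Euclidean balls with arbitrary centers and radii. If each ball is inspected at $k$ times its radius, then $\kappa$ is the largest number of unit vectors with pairwise inner products below $(5-k^2)/4$. Thus the gap is bounded independently of the dimension if and only if $k>\sqrt5$. The theorem also gives, within a factor 2, the best weak-type constant over all measures for the modified uncentered maximal operator, in every dimension and for every $k>1$. Finally, assuming that tuple checks are answered correctly, we show that one uniform sample can validate any number of rules when $\kappa$ is finite. For ball rules and keyword-pair rules with small error targets, its size is optimal up to an absolute constant among all adaptive checking strategies.

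**Keywords** Data labeling · Labeling rules · Spherical codes · Maximal operators

## 1 Introduction

Labeling a large dataset tuple by tuple is expensive. A common remedy is to generate many *labeling rules*, keep those that the crowd finds accurate, and let them label the data. In CrowdGame, proposed by Yang et al. [17], a *rule generator* selects rules and a *rule refuter* checks tuples in search of counterexamples.

Such a system collects evidence about individual rules, while its user cares about their union. CrowdGame connects the two by estimating that a tuple is correctly labeled with probability equal to the largest accuracy among its covering rules. A better treatment of correlated rules is left as future work [17, Sect. 3.2]. The following example shows that the estimate can be far off.

**Example 1** Consider entity matching, where a rule $(a,b)$ labels a record pair as `unmatched` if the first record contains keyword $a$ and the second contains keyword $b$. Suppose that 999 unmatched pairs have keywords $a_1,\dots,a_{10}$ on the left and $b_1,\dots,b_{10}$ on the right. For each $(i,j)$, there is also one matched pair with only the keywords $a_i$ and $b_j$. Each of the 100 rules $(a_i,b_j)$ has accuracy 99.9%, and the estimated number of errors is about 1.1. In fact, the rules make 100 errors and discard every match.

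In this paper, we study when rule-by-rule validation is sound, and how many tuple checks it needs. We make no assumption on the data distribution or on the correlation among rules. We also study a natural safeguard, which is to look for counterexamples in a region wider than the one a rule labels.

There are three challenges. First, a wider inspection region breaks the usual argument that passes to a minimal subcover, so we use a weighted cover instead. Second, similarity rules have unrelated radii, and their errors can lie anywhere inside them. We show that one direction per rule captures their interaction without any loss. Third, when many rules are tested on the same checks, some bad rules pass by chance. We bound the total damage of these rules directly, without a union bound.

To summarize, we make the following contributions.

(1) For every rule family, we characterize the worst-case ratio between the error of a rule set and the error of its rules, within a factor 2 (Theorem 1).

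(2) For Euclidean similarity rules, we prove that the governing parameter is exactly the size of an optimal spherical code (Theorem 2). This yields the threshold $\sqrt5$ (Corollary 1). The closest earlier results concern centered balls without widening [2] and the growth rate as the widening factor tends to 1 [11].

(3) We give a one-batch checking algorithm whose guarantee does not depend on the number of rules (Theorem 3). For similarity and keyword-pair rules, we prove a matching lower bound against adaptive refuters (Theorem 4).

All proofs are in Appendix A.

## 2 Problem formulation

A dataset consists of $m$ tuples. Each tuple has a known position in a feature space $X$ and an unknown true label, and several tuples may share a position. As in the main setting of [17], all rules assign the same label. A tuple is *right* if this is its true label, and *wrong* otherwise. For $U\subseteq X$, let $\#(U)$ and $W(U)$ denote the numbers of tuples and of wrong tuples in $U$.

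### 2.1 Rules and their accuracy

**Definition 1** (Labeling rule) A rule $r$ consists of three regions $C(r)\subseteq S(r)\subseteq I(r)\subseteq X$, called its *coverage*, *support* and *inspection region*. It labels the tuples in $C(r)$. It is *$\delta$-accurate* if
$$W(I(r))\le \delta\cdot\#(S(r)).$$
A rule is *plain* if its three regions coincide.

The rules of [17] are plain, and a plain rule is $\delta$-accurate when its accuracy is at least $1-\delta$. Taking $C(r)$ smaller than $S(r)$ means applying a rule only well inside the validated region. Taking $I(r)$ larger than $S(r)$ means holding nearby counterexamples against it. For a rule set $\mathcal R$, we write $C(\mathcal R)$ and $S(\mathcal R)$ for the corresponding unions.

A *rule family* $\mathcal F$ is the set of all rules of a given form.

**Definition 2** (Error amplification) The amplification $\mathrm{Amp}(\mathcal F)$ is the least $K\in[0,\infty]$ such that
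$$W(C(\mathcal R))\le K\delta\cdot\#(S(\mathcal R))$$
for every dataset, every $\delta>0$ and every finite set $\mathcal R\subseteq\mathcal F$ of $\delta$-accurate rules.

For plain rules, the estimate used in [17] treats the amplification as if it were at most 1.

### 2.2 Safe rule generation

Rule accuracies are unknown and must be learned from *tuple checks*. We assume that a check returns the true label of a tuple. Call a rule *good* if it is $\delta_0$-accurate and its support contains at least $pm$ tuples.

**Definition 3** (Safe rule generation) Fix $\mathcal F$, a tolerance $\delta_0\ge0$ and $\varepsilon,\beta,p\in(0,1)$. An algorithm receives the tuple positions and a finite candidate set $\mathcal R^C\subseteq\mathcal F$. It checks tuples, possibly adaptively and at random, and returns $\mathcal R\subseteq\mathcal R^C$. On every input, it must meet two requirements:

- *Safety*: in expectation, $\mathcal R$ labels at most $\varepsilon m$ wrong tuples.
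- *Coverage*: in expectation, at most $\beta m$ tuples are *missed*, i.e., covered by a good candidate but not by $\mathcal R$.

The loss in [17] charges $\gamma$ for an uncovered tuple and $1-\gamma$ for an error. If the good candidates leave a fraction $u$ of the tuples uncovered, the two requirements bound the expected true loss by $(\gamma(u+\beta)+(1-\gamma)\varepsilon)m$.

## 3 Error amplification of rule sets

In Example 1, the rules share their right tuples but not their wrong tuples. This section shows that this pattern is the only obstacle, up to a factor 2.

**Definition 4** (Flower) Rules $r_1,\dots,r_N$ form a *flower* if there are a *hub* $y\in\bigcap_i S(r_i)$ and *petals* $x_i\in C(r_i)$ such that $x_i\notin I(r_j)$ whenever $i\ne j$. The *flower number* $\kappa=\kappa(\mathcal F)$ is the supremum of the sizes of flowers in $\mathcal F$.

We assume that some rule has nonempty coverage, so that $\kappa\ge1$. For centered balls, flowers are the intersecting Besicovitch families of [2].

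For plain rules, we can pass to a minimal subset with the same coverage. Each remaining rule then has a private point, so no point lies in more than $\kappa$ of them. For general rules this fails, since a private point of $I(r)$ need not lie in $C(r)$. The next lemma replaces the subset by weights.

**Lemma 1** *Let $\kappa<\infty$ and let $\mathcal R\subseteq\mathcal F$ be finite. There are weights $w_r\ge0$ such that*
$$\sum_{r:\,x\in I(r)}w_r\ge1\quad(x\in C(\mathcal R)),\qquad \sum_{r:\,y\in S(r)}w_r\le2\kappa\quad(y\in X).$$
*Consequently, if measures $\mu,\nu$ satisfy $\mu(I(r))\le\nu(S(r))$ for all $r\in\mathcal R$, then $\mu(C(\mathcal R))\le2\kappa\,\nu(S(\mathcal R))$.*

**Theorem 1** *Every rule family satisfies*
$$\kappa\le\mathrm{Amp}(\mathcal F)\le2\kappa .$$
*For families of plain rules, $\mathrm{Amp}(\mathcal F)=\kappa$. For general families, the factor 2 cannot be reduced.*

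**Example 2** Consider the plain keyword-pair rules of Example 1, with an unlimited vocabulary and at most $L$ keywords per record. A record pair lies in at most $L^2$ rules. Conversely, the $L^2$ rules covering a pair of full-length records form a flower, with petals $(\{a\},\{b\})$. Hence $\mathrm{Amp}=\kappa=L^2$.

## 4 Similarity rules

We now consider tuples embedded in $\mathbb R^d$ and rules that label everything close to a prototype. Let $B(c,t)$ be the closed Euclidean ball with center $c$ and radius $t$.

**Definition 5** (Similarity rule) Let $0\le\rho\le1\le k$. For every $c\in\mathbb R^d$ and $t>0$, the family $\mathcal B_d(\rho,k)$ contains the rule with
$$C=B(c,\rho t),\qquad S=B(c,t),\qquad I=B(c,kt).$$

### 4.1 The flower number

Let $A(d,\sigma)$ be the largest number, possibly infinite, of unit vectors in $\mathbb R^d$ whose pairwise inner products are strictly less than $\sigma$. Such a set of vectors is called a *spherical code*. Define
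$$\sigma(\rho,k)=\frac{(1+\rho)^2+1-k^2}{2(1+\rho)}.\tag{1}$$

**Theorem 2** *For all $d\ge1$ and $0\le\rho\le1\le k$,*
$$\kappa(\mathcal B_d(\rho,k))=A(d,\sigma(\rho,k)).$$

A code gives a flower of equal balls in which each petal is as far from the hub as possible. The theorem says that nothing is gained by using unequal radii or by moving the petals sideways.

To prove this, we must extract a code from an arbitrary flower. We put the hub at the origin and represent each rule by the *bisector* of the directions to its center and to its petal. Write $\hat x=x/|x|$.

**Lemma 2** *Let $0\le\rho\le1\le k$, and let nonzero vectors $x_1,c_1,x_2,c_2$ satisfy*
$$|x_i-c_i|\le\rho|c_i|\quad(i=1,2),\qquad |x_2-c_1|>k|c_1|,\qquad |x_1-c_2|>k|c_2|.$$
*Then the unit vectors $v_i=(\hat x_i+\hat c_i)/|\hat x_i+\hat c_i|$ are well defined, and $\langle v_1,v_2\rangle<\sigma(\rho,k)$.*

### 4.2 Dimension-free validation

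Embeddings usually have hundreds of dimensions, so the dependence on $d$ decides whether a guarantee is useful. By Theorem 2, this dependence is determined by the sign of $\sigma$.

**Corollary 1** *Let $0\le\rho\le1\le k$ with $\rho<k$. Put $\sigma=\sigma(\rho,k)$ and $k^*=\sqrt{1+(1+\rho)^2}$. The flower number of $\mathcal B_d(\rho,k)$ is finite and satisfies*

$$\begin{aligned}
\kappa&=\min\{d+1,\lceil1/|\sigma|\rceil\}&&\text{if }k>k^*,\\
\kappa&=d+1&&\text{if }k=k^*,\\
\kappa&\ge e^{d\sigma^2/2}&&\text{if }k<k^*.
\end{aligned}$$

*In particular, for $\rho=1$ the amplification is bounded independently of $d$ if and only if $k>\sqrt5$, and it is then at most $2\lceil4/(k^2-5)\rceil$.*

**Example 3** Let $d=768$ and $\rho=1$. Plain rules ($k=1$) have $\sigma=1$, so their amplification is infinite. Inspecting at twice the radius gives $\sigma=1/4$, and the amplification still exceeds $e^{24}>10^{10}$. Inspecting at $2.5$ times the radius gives $\kappa=4$, and the amplification is at most 8.

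**Remark** In any metric space, the classical Vitali argument gives $\kappa=1$ for $k\ge3$. Indeed, if two balls meet, the smaller lies in the threefold enlargement of the larger. Corollary 1 shows exactly how far Euclidean geometry lowers the factor needed for a dimension-free bound.

### 4.3 Maximal operators

Theorem 2 also has a consequence in analysis. For a Radon measure $\mu$ on $\mathbb R^d$, the modified uncentered maximal operator [12,15] is
$$M_{k,\mu}f(x)=\sup\Big\{\frac1{\mu(B(c,kt))}\int_{B(c,t)}|f|\,d\mu\ :\ x\in B(c,t),\ \mu(B(c,kt))>0\Big\}.$$
Let $K(d,k)$ be the least constant such that $\lambda\,\mu\{M_{k,\mu}f>\lambda\}\le K(d,k)\|f\|_{L^1(\mu)}$ for all $\mu$, $f$ and $\lambda>0$.

**Corollary 2** *For all $d\ge1$ and $k>1$,*
$$A\Big(d,\frac{5-k^2}4\Big)\le K(d,k)\le2A\Big(d,\frac{5-k^2}4\Big).$$

For fixed $d$ and $k\downarrow1$, this gives the growth rate $(k-1)^{-(d-1)/2}$ recently proved by Mukherjee [11]. Corollary 2 holds for all $d$ and $k$ at once, with a gap of only a factor 2.

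## 5 Tuple checking

This section removes the assumption that rule accuracies are known.

### 5.1 A one-batch refuter

Algorithm 1 draws one uniform sample and tests every rule against it. Each rule is charged one extra counterexample, much like the prior in the Bayesian estimate of [17]. Without this charge, every rule too small to be sampled would pass.

> **Algorithm 1:** UniformRefute($\mathcal R^C,\delta,n$)
>
> **Input:** candidate rules $\mathcal R^C$; a threshold $\delta>0$; a budget $n\ge1$
>
> **Output:** a set $\hat{\mathcal R}$ of accepted rules
>
> 1. Check $n$ tuples drawn independently and uniformly from the dataset.
> 2. For each $r\in\mathcal R^C$, let $s_r=\#(S(r))/m$, and let $Z_r$ be the number of draws that are wrong and lie in $I(r)$.
> 3. Return $\hat{\mathcal R}=\{r\in\mathcal R^C: Z_r+1\le\delta n s_r\}$.

**Theorem 3** *Let $\kappa<\infty$. For every dataset and every finite $\mathcal R^C\subseteq\mathcal F$, Algorithm 1 has the following properties.*

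*(a) The error $W(C(\hat{\mathcal R}))/m$ has expectation at most $2\kappa\delta$. For every $\eta\in(0,1)$, with probability at least $1-\eta$ it is at most $11\kappa\delta+7\ln(1/\eta)/n$.*

*(b) Each $(\delta/4)$-accurate candidate with $s_r\ge p$ is rejected with probability at most $e^{1-\delta np/2}$.*

Part (a) also bounds the error of every subset of $\hat{\mathcal R}$. Thus a generator may use rule validation tasks, or any heuristic, to choose among the accepted rules. It may even construct rules of $\mathcal F$ after seeing the checks, provided they pass the test. This is because $\mathcal F$ has only finitely many behaviors on the dataset, and $\mathcal R^C$ can contain one rule for each.

### 5.2 Optimality

We next ask whether a refuter that chooses its tuples adaptively can do better. Call several flowers *separated* if no petal of one lies in the inspection region of a rule of another.

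**Theorem 4** *Consider safe rule generation with $p\le1/2$.*

*(a) If $\kappa<\infty$ and $\delta_0=\varepsilon/(8\kappa)$, then Algorithm 1 with $\delta=\varepsilon/(2\kappa)$ solves the problem using*
$$n=\Big\lceil\frac{4\kappa\ln(e/\beta)}{\varepsilon p}\Big\rceil\ \text{checks}.$$

*(b) Suppose in addition that $\varepsilon\le1/16$, $\beta<1/16$, and $\mathcal F$ contains $h\le1/(2p)$ separated flowers of size $\kappa$. Then every algorithm needs, in the worst case, at least*
$$\frac{h\kappa}{156\,\varepsilon}\ln\frac1{16\beta}\ \text{checks}.$$

*(c) If $\kappa=\infty$ and $\varepsilon+\beta<1/8$, then no finite budget suffices for all inputs, even when $\delta_0=0$.*

Part (b) always applies with $h=1$. For similarity rules we can translate a flower, and for keyword-pair rules we can use fresh keywords. In both cases we can take $h=\lfloor1/(2p)\rfloor\ge1/(4p)$. Hence, for these families with $\kappa<\infty$, $\delta_0=\varepsilon/(8\kappa)$, $\varepsilon\le1/16$ and $\beta\le1/256$, the optimal number of checks is
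$$\Theta\Big(\frac{\kappa\ln(1/\beta)}{\varepsilon p}\Big),$$
with absolute constants. For similarity rules with $\rho=1$, this is bounded independently of the dimension exactly when $k>\sqrt5$.

## 6 Related work

**Rule-based data labeling** CrowdGame [17] selects rules using rule validation and tuple checking. It analyzes the task selection steps, but gives no guarantee on the true error of the output. Snorkel [14] combines rules through a generative model. Balsubramani and Freund [4] optimize against the worst labeling of a given dataset that is consistent with known accuracies. Candès et al. [6] certify the labels of a predictive model by choosing an uncertainty threshold. In contrast, we bound the error over all datasets in terms of the rule family alone.

**Covering theorems and maximal operators** Aldaz [2] proved that the best weak-type constant of the centered maximal operator, over all measures, is the strict kissing number. This is our case $\rho=0$, $k=1$, where his result is exact and has no factor 2. Modified maximal operators were used by Nazarov, Treil and Volberg [12], and Sawano [15] proved weak-type bounds in $\mathbb R^d$ for every $k>1$. Mukherjee [11] found the growth rate of these bounds as $k\downarrow1$. He also settled a conjecture of Hagelstein and Parissis [7], which in our terms concerns plain balls under Lebesgue measure. To our knowledge, the exact formula in Theorem 2 for general $(\rho,k)$ and the threshold $\sqrt5$ are new. The facts about spherical codes used in Corollary 1 are classical [3,13].

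**Proof techniques** Lemma 1 is a local version of the theorem of Harutyunyan et al. [8] that the fractional domination number of a digraph is at most twice its independence number. Its averaging step also appears in fractional local-ratio arguments [5]. The expectation bound in Theorem 3 is a leave-one-out argument in the tradition of Stone [16] and Haussler et al. [9]. The tail bound uses the forward and reverse martingale method of Aden-Ali et al. [1]. Theorem 4(b) uses the standard change of measure for adaptive sampling [10].

## 7 Conclusion and future work

We have studied when individually accurate rules produce accurate labels. The flower number determines the worst-case error within a factor 2 and controls the number of tuple checks. For Euclidean similarity rules it equals a spherical code number, which gives a sharp threshold for dimension-free validation.

Several questions remain. We do not know whether the factor 2 can be removed for all families $\mathcal B_d(\rho,k)$. Our lower bounds are worst-case and count only tuple checks, so adaptivity or informative rule validation may still help on particular datasets. Finally, wide inspection rejects rules near class boundaries, and the coverage that this costs on real data needs experimental study.

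## A Proofs

### A.1 Proof of Lemma 1

**The weights.** Call two points of $C(\mathcal R)$ equivalent if they lie in the same inspection regions of $\mathcal R$. Let the finite set $P$ contain one point from each class. For each $x\in P$, choose $r_x\in\mathcal R$ with $x\in C(r_x)$. Put $a_{xz}=1$ if $x\in I(r_z)$ and $a_{xz}=0$ otherwise, so that $a_{xx}=1$.

The map
$$w\mapsto\Big(\max\Big\{0,\ 1-\sum_{z\ne x}a_{xz}w_z\Big\}\Big)_{x\in P}$$
is continuous from $[0,1]^P$ to itself. By Brouwer's theorem it has a fixed point $w$, which satisfies
$$\sum_z a_{xz}w_z\ge1\quad\text{for all }x\in P,\quad\text{with equality if }w_x>0.\tag{2}$$
Give rule $r$ the weight $w_r=\sum_{z:\,r_z=r}w_z$. The first inequality of the lemma follows from (2).

**The overlap.** Fix $y\in X$ and let $Q=\{x\in P: w_x>0,\ y\in S(r_x)\}$. We must show that $w(Q)\le2\kappa$. Say that $x$ and $z$ *conflict* if $a_{xz}+a_{zx}\ge1$. Every point conflicts with itself. For nonempty $Q'\subseteq Q$, the equality in (2) gives
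$$\sum_{x\in Q'}w_x\sum_{z\in Q'\text{ conflicting with }x}w_z\ \le\sum_{x,z\in Q'}w_xw_z(a_{xz}+a_{zx})\le2w(Q').$$
Hence some $x\in Q'$ conflicts with points of total weight at most 2 in $Q'$.

Starting from $Q$, select such a point, delete all points that conflict with it, and repeat. No two selected points conflict, so they are the petals of a flower with hub $y$. There are therefore at most $\kappa$ rounds, and $w(Q)\le2\kappa$.

**The consequence.** Integrating the two inequalities gives
$$\mu(C(\mathcal R))\le\sum_rw_r\,\mu(I(r))\le\sum_rw_r\,\nu(S(r))\le2\kappa\,\nu(S(\mathcal R)).\qquad\square$$

### A.2 Proof of Theorem 1

The upper bound is Lemma 1 with $\mu=W$ and $\nu=\delta\cdot\#$. For plain rules, give weight 1 to the rules of a minimal subset with the same coverage. Those containing any given point form a flower, so $2\kappa$ improves to $\kappa$.

For the lower bound, take a flower of size $N$. Put $M$ right tuples at its hub and one wrong tuple at each petal. Every rule of the flower is $(1/M)$-accurate, and together the rules label $N$ wrong tuples. Thus $\mathrm{Amp}\ge NM/(M+N)$, which tends to $N$ as $M\to\infty$.

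For the last claim, let $X=\mathbb Z_{2j+1}\cup\{y\}$. For each residue $i$, take the rule with
$$C=\{i\},\qquad S=\{y,i\},\qquad I=\{y,i,i+1,\dots,i+j\}.$$
Of any two residues, one lies in the inspection region of the other's rule, so $\kappa=1$. Put one wrong tuple at each residue and $M$ right tuples at $y$. Every rule is $\frac{j+1}{M+1}$-accurate, and letting $M\to\infty$ gives $\mathrm{Amp}\ge(2j+1)/(j+1)$. This tends to 2 as $j\to\infty$. $\square$

### A.3 Proof of Lemma 2

Put $q=k^2-1\ge0$, $\ell_i=|x_i|/|c_i|$ and $\ell=\sqrt{\ell_1\ell_2}$. Let $2\alpha_i\in[0,\pi]$ be the angle between $x_i$ and $c_i$.

**Step 1: each petal is close to its own center.** Squaring $|x_i-c_i|\le\rho|c_i|$ and dividing by $|x_i||c_i|$ gives
$$\ell_i+\frac{1-\rho^2}{\ell_i}\le2\cos2\alpha_i.$$
The left side is positive, so $\alpha_i<\pi/4$ and $v_i$ is well defined. Averaging over $i=1,2$ and applying the AM–GM inequality to each of the two terms, we get
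$$\ell+\frac{1-\rho^2}{\ell}\le\cos2\alpha_1+\cos2\alpha_2\le2\cos(\alpha_1+\alpha_2).\tag{3}$$

**Step 2: coordinates.** Write
$$\hat x_i=a_iv_i+g_i,\qquad\hat c_i=a_iv_i-g_i,$$
where $a_i=\cos\alpha_i$, $g_i\perp v_i$ and $|g_i|=\sin\alpha_i$. Let $\varphi$ be the angle between $v_1$ and $v_2$. Adding a dimension if necessary, choose a two-dimensional subspace $\Pi$ containing $v_1$ and $v_2$. Choose unit vectors $n_i\in\Pi$ with $n_i\perp v_i$ such that
$$v_2=\cos\varphi\,v_1+\sin\varphi\,n_1,\qquad n_2=-\sin\varphi\,v_1+\cos\varphi\,n_1.$$
Decompose $g_i=b_in_i+f_i$ with $f_i\perp\Pi$, and set
$$u=a_1a_2-b_1b_2,\qquad w=a_1b_2+a_2b_1,\qquad z=\langle f_1,f_2\rangle.$$
Expanding the inner products gives
$$\langle\hat x_1,\hat c_2\rangle=u\cos\varphi+w\sin\varphi-z,\qquad\langle\hat x_2,\hat c_1\rangle=u\cos\varphi-w\sin\varphi-z.\tag{4}$$
Moreover, $u^2+w^2=(a_1^2+b_1^2)(a_2^2+b_2^2)\le1$. By Cauchy–Schwarz,
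$$u-|z|\ge a_1a_2-|g_1||g_2|=\cos(\alpha_1+\alpha_2).$$
With $\zeta=\ell|z|$, inequality (3) therefore implies
$$\ell^2-2\ell u+1\le\rho^2-2\zeta.\tag{5}$$

Consider the vector $\omega=(\ell u-1,\ \ell w)\in\mathbb R^2$. Since $u^2+w^2\le1$, inequality (5) gives $|\omega|^2\le\rho^2-2\zeta$. In particular, $\zeta\le\rho^2/2\le\rho$. As $\rho\le1$, we also have $\rho^2-2\zeta\le(\rho-\zeta)^2$. Thus
$$|\omega|\le\rho-\zeta.\tag{6}$$

**Step 3: each petal is far from the other center.** Define $\lambda>0$ by $|x_2|/|c_1|=\ell\lambda$. Then $|x_1|/|c_2|=\ell/\lambda$, and the two remaining hypotheses become
$$\ell^2\lambda^2-2\ell\lambda\langle\hat x_2,\hat c_1\rangle>q,\qquad\ell^2\lambda^{-2}-2\ell\lambda^{-1}\langle\hat x_1,\hat c_2\rangle>q.$$
Put $H=(\lambda+\lambda^{-1})/2\ge1$ and $G=(\lambda-\lambda^{-1})/2$, so that $H^2-G^2=1$. Multiply the first inequality by $\lambda^{-2}/2$ and the second by $\lambda^2/2$, and add them. By (4),
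$$T:=\ell^2-2\ell(uH\cos\varphi+wG\sin\varphi)+2\ell zH>q(2H^2-1).\tag{7}$$

Let $\xi=(H\cos\varphi-1,\ G\sin\varphi)$. From $G^2=H^2-1$ we get $|\xi|=H-\cos\varphi$. Also,
$$\ell(uH\cos\varphi+wG\sin\varphi)=\langle\omega,\xi\rangle+\ell u+H\cos\varphi-1.$$
Using (5) and (6), we obtain
$$\begin{aligned}
T&=(\ell^2-2\ell u+1)+1-2H\cos\varphi-2\langle\omega,\xi\rangle+2\ell zH\\
&\le\rho^2-2\zeta+1-2H\cos\varphi+2(\rho-\zeta)(H-\cos\varphi)+2\zeta H\\
&=\rho^2+1+2\rho H-2(H+\rho)\cos\varphi-2\zeta(1-\cos\varphi).
\end{aligned}$$
Dropping the last term, which is nonpositive, and combining with (7) gives
$$2(H+\rho)\cos\varphi<\rho^2+1+2\rho H-q(2H^2-1).\tag{8}$$

**Step 4: equal scales are the worst case.** By (1), $2(1+\rho)\sigma=(1+\rho)^2-q$. Hence the right side of (8) equals
$$2(H+\rho)\sigma+2(H-1)\big(\rho-\sigma-q(H+1)\big).$$
The second term is nonpositive, because $H\ge1$ and
$$\rho-\sigma=\frac{\rho-1}2+\frac q{2(1+\rho)}\le\frac q2.$$
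Therefore $\langle v_1,v_2\rangle=\cos\varphi<\sigma$. $\square$

### A.4 Proof of Theorem 2

**From a code to a flower.** Let $v_1,\dots,v_N$ be unit vectors with pairwise inner products below $\sigma$. Take the rules with centers $v_i$ and radius $t=1$, the hub $0$, and the petals $x_i=(1+\rho)v_i$. For $i\ne j$, Eq. (1) gives
$$|x_i-v_j|^2=(1+\rho)^2+1-2(1+\rho)\langle v_i,v_j\rangle>k^2.$$
Thus these rules form a flower.

**From a flower to a code.** Since $A(d,\sigma)\ge1$, it suffices to consider a flower of size $N\ge2$. Let it have hub $0$, centers $c_i$, radii $t_i$ and petals $x_i$. The hub lies in every inspection region, so $x_i\ne0$.

Shrink rule $i$ about its petal, replacing $(c_i,t_i)$ by $(x_i+\tau(c_i-x_i),\ \tau t_i)$ with $\tau\in(0,1]$. The new coverage still contains $x_i$. By convexity, the new inspection region lies inside the old one. The quantity
$$|x_i+\tau(c_i-x_i)|-\tau t_i$$
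is nonpositive at $\tau=1$ and tends to $|x_i|>0$ as $\tau\to0$. Choose $\tau$ so that it is zero.

After doing this for every $i$, we have a flower with $t_i=|c_i|>0$. Every pair of its rules satisfies the hypotheses of Lemma 2. The bisectors are thus $N$ unit vectors of $\mathbb R^d$ with pairwise inner products below $\sigma$. $\square$

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** The condition $\rho<k$ gives $\sigma<1$, so $A(d,\sigma)$ is finite by compactness. The sign of $\sigma$ is that of $k^*-k$. We use two classical facts:

- At most $d+1$ vectors of $\mathbb R^d$ have pairwise negative inner products [13].
- For $0\le\sigma<1$ and a unit vector $v$, the cap $\{x:\langle x,v\rangle\ge\sigma\}$ occupies at most a fraction $e^{-d\sigma^2/2}$ of the unit sphere [3, Lemma 2.2].

If $\sigma<0$, a code of size $N\ge2$ satisfies $0\le|\sum_iv_i|^2<N+N(N-1)\sigma$, so $N\le\lceil1/|\sigma|\rceil$. A regular simplex with $2\le N\le d+1$ vertices has inner products $-1/(N-1)$. Together with the first fact, this proves the formulas for $\sigma\le0$. If $\sigma>0$, the caps around the vectors of a maximal code cover the sphere, so the second fact gives the lower bound. The last statement follows from Theorem 1 and $\sigma(1,k)=(5-k^2)/4$. $\square$

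**Corollary 2.** Write $A=A(d,(5-k^2)/4)$ and $d\nu=|f|\,d\mu/\lambda$. The level set $\{M_{k,\mu}f>\lambda\}$ is the union of the balls with $\nu(B(c,t))>\mu(B(c,kt))$. As $\mu$ is locally finite, this strict inequality survives a small increase of $t$. The level set is therefore the union of the interiors of such balls, and each compact subset is covered by finitely many of them. Lemma 1 and Theorem 2 bound the measure of that subset by $2A\|f\|_{L^1(\mu)}/\lambda$. Inner regularity gives the upper bound.

For the lower bound, take the flower of size $A$ constructed in A.4. Let $\mu$ have mass 1 at each petal and mass $\eta>0$ at the hub. Let $f$ be $1/\eta$ at the hub and 0 elsewhere. Then $\|f\|_{L^1(\mu)}=1$, and $M_{k,\mu}f\ge1/(1+\eta)$ at every petal. Letting $\eta\to0$ gives $K(d,k)\ge A$. $\square$

### A.6 Proof of Theorem 3

Keep the thresholds $\delta ns_r$ fixed, so that the acceptance test can be applied to a sequence of checks of any length. Put $D=2\kappa\delta n$.

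**A deterministic bound.** In a sequence $z_1,\dots,z_t$ of tuples, call index $i$ *exposed* if $z_i$ is wrong and is covered by a rule accepted on the other $t-1$ checks. Let $\mu$ count the wrong entries of the whole sequence by position, and let $\nu=\delta n\cdot\#/m$. A rule that exposes an index satisfies $\mu(I(r))\le\delta ns_r=\nu(S(r))$, since the extra counterexample in the test accounts for $z_i$. Applying Lemma 1 to these rules shows that at most $D$ indices are exposed.

**Expectation.** Let $z_1,z_2,\dots$ be independent uniform tuples. Let $F_t$ be the fraction of the dataset that is wrong and covered by a rule accepted on $z_1,\dots,z_t$. Further checks can only reject rules, so $F_t$ is nonincreasing. The error of the algorithm is $F_n$.

Let $Y_t$ indicate that index $t$ is exposed in $z_1,\dots,z_t$. Then
$$\mathbb E[Y_t\mid z_1,\dots,z_{t-1}]=F_{t-1}.\tag{9}$$
Now condition instead on the multiset $\{z_1,\dots,z_t\}$ and on all later draws. This determines $Y_{t+1},Y_{t+2},\dots$, and by exchangeability $Y_t=1$ with conditional probability at most $D/t$. In particular,
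$$\mathbb EF_n=\mathbb EY_{n+1}\le D/(n+1)\le2\kappa\delta.$$

**Tail.** Let sums range over $\lfloor n/2\rfloor<t\le n$. Then $\sum1/t\le1$ and $\sum F_{t-1}\ge nF_n/2$. Applying the second conditioning for successive values of $t$ gives
$$\mathbb E\,e^{\sum Y_t}\le\prod_t\big(1+(e-1)D/t\big)\le e^{(e-1)D}.$$
With $c=1-1/e$, Eq. (9) gives $\mathbb E[e^{-Y_t}\mid z_1,\dots,z_{t-1}]\le e^{-cF_{t-1}}$. Hence $\mathbb E\,e^{c\sum F_{t-1}-\sum Y_t}\le1$. By Cauchy–Schwarz,
$$\mathbb E\,e^{cnF_n/4}\le\mathbb E\,e^{(c/2)\sum F_{t-1}}\le e^{(e-1)D/2}.$$
By Markov's inequality, with probability at least $1-\eta$,
$$F_n\le\frac{2eD}n+\frac{4\ln(1/\eta)}{cn}\le11\kappa\delta+\frac{7\ln(1/\eta)}n.$$

**Part (b).** Put $\tau=\delta ns_r\ge\delta np$. The count $Z_r$ is binomial with mean at most $\tau/4$. Therefore
$$\Pr[Z_r+1>\tau]\le e^{1-\tau}\,\mathbb Ee^{Z_r}\le e^{1-\tau+(e-1)\tau/4}\le e^{1-\tau/2}.\qquad\square$$

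### A.7 Proof of Theorem 4

**(a)** Safety follows from Theorem 3(a). A tuple covered by a good rule is missed only if that rule is rejected. Since $\delta_0=\delta/4$, Theorem 3(b) bounds this probability by $e^{1-\delta np/2}\le\beta$.

**(b)** Suppose that an algorithm solves the problem with at most $n$ checks. Take the $h\kappa$ rules of the separated flowers as candidates. Put $\kappa M$ right tuples at each hub and a group of $M$ tuples at each petal. Then $m=2h\kappa M$, and every support contains at least $m/(2h)\ge pm$ tuples.

For each rule $i$, draw an independent fair bit $b_i$. Make each tuple of its group wrong independently with probability $q_{b_i}$, where $q_0=\varepsilon/16$ and $q_1=8\varepsilon$. Group $i$ is covered only by rule $i$, and it is the only source of wrong tuples in $I(r_i)$.

We let $M\to\infty$. If $b_i=0$, group $i$ has at most $\varepsilon M/8$ wrong tuples with probability $1-o(1)$, and then rule $i$ is good. If $b_i=1$, its number of wrong tuples differs from $q_1M$ by $o(M)$ in expectation.

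Let $\pi_b$ be the average over $i$ of $\Pr[\text{rule }i\text{ is rejected}\mid b_i=b]$. The groups make up half of the dataset, so safety and coverage imply
$$\tfrac14q_1(1-\pi_1)\le\varepsilon+o(1),\qquad\tfrac14\pi_0\le\beta+o(1).$$
Thus $\pi_1\ge1/2-o(1)$ and $\pi_0\le4\beta+o(1)$.

Let $N_i$ be the number of distinct tuples checked in group $i$, and let $\mathrm{kl}$ denote the binary relative entropy. Consider the joint law of the other bits, the algorithm's random seed and the answers it receives. By the chain rule, the relative entropy of this law under $b_i=1$ with respect to $b_i=0$ is $\mathbb E[N_i\mid b_i=1]\,\mathrm{kl}(q_1,q_0)$. Data processing and joint convexity give
$$\frac{\mathrm{kl}(q_1,q_0)}{h\kappa}\sum_i\mathbb E[N_i\mid b_i=1]\ge\mathrm{kl}(\pi_1,\pi_0)\ge\pi_1\ln\frac1{\pi_0}-\ln2\ge\frac12\ln\frac1{16\beta}-o(1).$$
Finally, $\mathrm{kl}(q_1,q_0)\le q_1\ln(q_1/q_0)=8\varepsilon\ln128\le39\varepsilon$, and
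$$n\ge\sum_i\mathbb EN_i\ge\frac12\sum_i\mathbb E[N_i\mid b_i=1].$$
Combining these inequalities proves the bound.

**(c)** Given a budget $n$, take a flower of size $N\ge\max\{2n,1\}$. Put $N$ right tuples at its hub. Put one tuple at each petal, wrong independently with probability $1/2$. A rule whose petal tuple is right is good, even for $\delta_0=0$.

At least $N/2$ petal tuples remain unchecked, and their labels are still fair coins given the answers. Whether or not its rule is selected, each of them is mislabeled or missed with probability at least $1/2$. The expected number of mislabeled or missed tuples is thus at least $N/4=m/8$, which contradicts $\varepsilon+\beta<1/8$. $\square$
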